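\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Sampled maxima in $SO(3)$: A short proof of the error bound
for orientation pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detecting a volumetric pattern of unknown orientation leads to a
maximization over rotations, which in practice is carried out on a grid.
The main theorem of the ILPO-Net paper of Zhemchuzhnikov and Grudinin
bounds the resulting error through three successive Lipschitz estimates,
starting from derivatives of spherical harmonics. Here, we replace this
chain with the eigenvalues of a Wigner matrix and one Cauchy--Schwarz
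inequality. For a function of degree less than $L$ and 2-norm $C$, sampled
at $K$ values of each Euler angle, we show that the error is at most
$CL^{5/2}/K$. This gives the full theorem, with a constant smaller by the
factor $8\pi/\sqrt3\approx14.5$. The only lemma concerns the spacing of
the Gauss--Legendre nodes, which the original argument takes for granted
and which we prove in a few lines.
\end{abstract}

\section{Introduction}

A pattern in three-dimensional data can appear in any orientation. One way
to detect it is to compute the response of a filter as a function on the
rotation group $SO(3)$ and to keep the largest value. The ILPO-Net
architecture of \citet{ilpo} is built on this operation, called
\emph{orientation pooling}.

The exact maximum is rotationally invariant. However, a network evaluates
only finitely many rotations, so it is invariant only up to the difference
between the true and the sampled maximum. The main theorem of
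\citet[Theorem~D.4]{ilpo} gives a grid size that makes this difference
smaller than a prescribed tolerance.

This paper gives a short proof of that theorem. The idea is to estimate
each Wigner matrix \emph{as a whole}. Its entries are complicated special
functions, but its eigenvalues are just $e^{imt}$, where $t$ is the
rotation angle.

\section{Related Work}

Two lines of work bear on the problem: estimates for individual basis
functions, and Bernstein inequalities for whole spaces of band-limited
functions.

The argument of \citet{ilpo}, the only earlier one for this theorem that
we know of, belongs to the first line. It estimates the Lipschitz constant
of a spherical harmonic, then of a Wigner matrix entry, then of a Wigner
expansion. Finally, it applies the last constant on the scale of the grid.
We keep the comparison with a nearby grid point and need none of the three
preceding statements. The entrywise route also has gaps, which we describe
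in Appendix~\ref{app:entrywise}.

In the second line, \citet{jacobi} used Bernstein's inequality to control
the supremum of a polynomial by its values at Gauss--Jacobi nodes, and
\citet{vianello} obtained grid optimization bounds on the sphere and the
torus. On $SO(3)$, \citet[Lemma~A.2]{kruse} deduced derivative bounds from
Pesenson's Bernstein inequality for compact homogeneous manifolds. These
bounds are in terms of the supremum norm. To reach the present theorem
from them, one would still need a comparison with the 2-norm, explicit
constants, and the spacing of the nodes. In a related setting,
\citet[Section~7]{shaska} certified distances between shapes using finite
coverings of $SO(3)$.

Our ingredients are classical. The eigenvalue estimate is the idea behind
Bernstein's inequality in $L^2$, and the Cauchy--Schwarz step is the usual
proof of Nikolskii's inequality between the supremum norm and the 2-norm.
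The node lemma is a weak form of Bruns' inequalities, which
\citet{szego36} treated by Sturm's method. We prove it in the form of that
method due to \citet{prufer}. None of these results is assumed below. Our
contributions are:
\begin{enumerate}
\item A proof of the full theorem that uses no formula for the entries of
a Wigner matrix and no derivatives on $SO(3)$;
\item The constant $1$ in place of $8\pi/\sqrt3$, at no extra cost.
\end{enumerate}

\section{Theory}

\subsection{Problem statement}

Let $D^l$ be the Wigner matrix of degree $l$, of size
$(2l+1)\times(2l+1)$. We consider a real function
\begin{equation}
f(\cR)=\sum_{l=0}^{L-1}\ \sum_{m_1,m_2=-l}^{l}
f^l_{m_1m_2}D^l_{m_1m_2}(\cR),\qquad \cR\in SO(3).
\label{eq:f}
\end{equation}
As in \citet{ilpo}, the Haar measure has total mass $8\pi^2$. Parseval's
identity for the 2-norm $C$ of $f$ then reads
\begin{equation}
C^2=\sum_{l=0}^{L-1}\frac{8\pi^2}{2l+1}\sum_{m_1,m_2}|f^l_{m_1m_2}|^2.
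\label{eq:parseval}
\end{equation}

Write $\cR_y(t)$ and $\cR_z(t)$ for the rotations by $t$ about the $y$ and
$z$ axes. Every rotation has the Euler form
$\cR_z(\alpha)\cR_y(\beta)\cR_z(\gamma)$ with $\alpha,\gamma\in[0,2\pi]$
and $\beta\in[0,\pi]$. For an integer $K\ge1$, the grid $G_K$ consists of
the rotations for which $\alpha$ and $\gamma$ are multiples of $2\pi/K$
and $\cos\beta$ is one of the $K$ zeros of the Legendre polynomial $P_K$.
These values of $\beta$ lie in $(0,\pi)$, and we call them the
\emph{nodes}. The sampling error is
\begin{equation}
E_K(f)=\max_{SO(3)}f-\max_{G_K}f\ \ge 0.
\end{equation}
Theorem~D.4 of \citet{ilpo} states that, for every $\epsilon>0$,
\begin{equation}
K>\frac{8\pi}{\sqrt3}\,\frac{CL^{5/2}}{\epsilon}
\quad\Longrightarrow\quad E_K(f)<\epsilon.
\label{eq:target}
\end{equation}

\subsection{Method}

The Wigner matrices are defined by the rotation rule for the real
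orthonormal spherical harmonics,
\begin{equation}
Y_l^{m_1}(\cR\Omega)=\sum_{m_2=-l}^{l}D^l_{m_1m_2}(\cR)\,Y_l^{m_2}(\Omega).
\end{equation}
Hence they are orthogonal matrices, and $D^l(\cR\cS)=D^l(\cR)D^l(\cS)$.
The harmonics depend on the azimuth $\phi$ through $\cos m\phi$ and
$\sin m\phi$ with $0\le m\le l$. Therefore $D^l(\cR_z(t))$ has the
eigenvalues $e^{imt}$, $-l\le m\le l$. A rotation $\cQ$ by the angle $t$
about any axis is conjugate to $\cR_z(t)$, so $D^l(\cQ)$ has the same
eigenvalues. Since an orthogonal matrix is unitarily diagonalizable,
\begin{equation}
\|D^l(\cQ)-I\|=\max_{|m|\le l}|e^{imt}-1|\le l\,|t|,
\label{eq:eigen}
\end{equation}
where $\|\cdot\|$ is the operator norm. The same holds for complex
harmonics, with unitary matrices in place of orthogonal ones.

The proof now has three steps:
\begin{enumerate}
\item \textbf{Rounding} the Euler angles of a maximizer to the grid.
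\item \textbf{Bounding the change of $D^l$} by Eq.~\ref{eq:eigen}.
\item \textbf{Bounding the change of $f$} by Cauchy--Schwarz and
Eq.~\ref{eq:parseval}.
\end{enumerate}

\section{Results}

\subsection{Spacing of the nodes}

\begin{lemma}
\label{lem:nodes}
Every point of $[0,\pi]$ is within $\pi/K$ of a node.
\end{lemma}

\begin{proof}
The nodes cut $(0,\pi)$ into open intervals, each with a node as an
endpoint. It suffices to show that each interval has length at most
$\pi/K$. On such an interval, $p(\beta)=P_K(\cos\beta)$ does not vanish
and satisfies Legendre's equation $p''+p'\cot\beta+K(K+1)p=0$. For
$v=-p'/p-\frac12\cot\beta$, this equation gives
\begin{equation}
v'=v^2+K(K+1)+\frac{2-\cos^2\beta}{4\sin^2\beta}\ \ge\ v^2+K^2.
\end{equation}
Thus $\arctan(v/K)$ has derivative $Kv'/(v^2+K^2)\ge K$. Its values stay
in $(-\pi/2,\pi/2)$, so the interval has length at most $\pi/K$.
\end{proof}

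\subsection{Error of the sampled maximum}

\begin{theorem}
\label{thm:main}
For every $f$ as in Eq.~\ref{eq:f}, with 2-norm $C$, and every $K\ge1$,
\[
E_K(f)\le\frac{CL^{5/2}}{K}.
\]
In particular, $E_K(f)<\epsilon$ whenever $K>CL^{5/2}/\epsilon$, which
implies Eq.~\ref{eq:target}.
\end{theorem}

\begin{proof}
Let $f$ attain its maximum at
$\cR=\cR_z(\alpha)\cR_y(\beta)\cR_z(\gamma)$. Round the three angles, one
at a time, to their nearest grid values, and call the result
$\cS\in G_K$. Each angle moves by at most $\pi/K$; for $\beta$ this is
Lemma~\ref{lem:nodes}.

Each rounding changes the Wigner matrix by $U(D^l(\cQ)-I)V$, where $U$ and
$V$ are orthogonal and $\cQ$ is a rotation by at most $\pi/K$. Adding the
three changes and using Eq.~\ref{eq:eigen}, we see that
$A^l=D^l(\cR)-D^l(\cS)$ satisfies
\begin{equation}
\|A^l\|\le 3\pi l/K.
\label{eq:matrix}
\end{equation}

Each of the $2l+1$ columns of $A^l$ has length at most $\|A^l\|$. The
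Cauchy--Schwarz inequality and Eq.~\ref{eq:parseval} therefore give
\begin{equation}
\Big|\sum_{l,m_1,m_2}f^l_{m_1m_2}A^l_{m_1m_2}\Big|^2
\le C^2\sum_{l=0}^{L-1}\frac{2l+1}{8\pi^2}\sum_{m_1,m_2}|A^l_{m_1m_2}|^2
\le\frac{C^2}{8\pi^2}\sum_{l=0}^{L-1}(2l+1)^2\|A^l\|^2.
\label{eq:cs}
\end{equation}
The sum on the left equals $f(\cR)-f(\cS)$, which is at least $E_K(f)$.
Since $l^2(2l+1)^2\le\frac45\big((l+1)^5-l^5\big)$ by comparison of
coefficients, we conclude that
\[
E_K(f)^2\le\frac{9C^2}{8K^2}\sum_{l=0}^{L-1}l^2(2l+1)^2
\le\frac{9}{10}\,\frac{C^2L^5}{K^2}.\qedhere
\]
\end{proof}

\section{Discussion and Conclusion}

The simplification comes from never separating the entries of a Wigner
matrix. Eq.~\ref{eq:eigen} replaces the derivative formulas for spherical
harmonics, the integral representation of the entries, and the chain rule
on $SO(3)$. Eq.~\ref{eq:cs} replaces the passage through the sum of the
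absolute values of the coefficients. Lemma~\ref{lem:nodes} is not a price
paid for these savings, because the original argument also needs the
spacing of the nodes.

The conclusion does not depend on our normalization of the measure. If $C$
is computed with the Haar probability measure, the bound becomes
$\sqrt8\,\pi CL^{5/2}/K$, which still implies Eq.~\ref{eq:target}.

Appendix~\ref{app:rates} records two complements that the proof does not
use. The same two inequalities give a bound of order $K^{-2}$, the rate
that \citet[Appendix~C.2]{ilpo} observed numerically for $L=3$. Also, the
exponent $5/2$ in Theorem~\ref{thm:main} cannot be lowered.

\section*{Appendix}
\appendix

\section{Limitation of the entrywise estimates}
\label{app:entrywise}

Two steps in Appendix~D of \citet{ilpo} do not hold as written.
Theorem~\ref{thm:main} shows that the final theorem there is nevertheless
true.

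First, Lemma~D.1 bounds the Lipschitz constant of a spherical harmonic of
degree $l$ by $\sqrt{l(l+1)}$. The orthonormal harmonic
$Y_l^0=\sqrt{(2l+1)/(4\pi)}\,P_l(\cos\beta)$ equals $\sqrt{(2l+1)/(4\pi)}$
at the north pole. For $l\ge1$, it vanishes within distance $\pi/l$ of
that pole, by Lemma~\ref{lem:nodes}. Its Lipschitz constant is thus at
least $(l/\pi)\sqrt{(2l+1)/(4\pi)}$, which exceeds the stated bound for
large $l$.

Second, for $C=1$, the proof of Theorem~D.3 ends with the inequality
\begin{equation}
4\pi\sqrt{\frac{4L^3-L}{3}\,\frac{2L-1}{8\pi^2}}\,\sqrt{(L-1)L}
\le\frac{4}{\sqrt3}L^{5/2}.
\end{equation}
The left side grows like $L^3$. Already at $L=3$ it equals
$\sqrt{2100}>45$, whereas the right side equals $36$.

\section{Dependence on the grid size and the degree}
\label{app:rates}

Quadratic accuracy near a maximum is a familiar effect
\citep{vianello,kruse}. Here it follows from a second difference.

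\begin{theorem}
Under the assumptions of Theorem~\ref{thm:main},
$E_K(f)\le 8\,CL^{7/2}/K^2$.
\end{theorem}

\begin{proof}
Take $\cR$, $\cS$ and $A^l$ from the proof of Theorem~\ref{thm:main}, and
put $\cS'=\cR\cS^{-1}\cR$. Since $f(\cS')\le f(\cR)$, we have
$E_K(f)\le 2f(\cR)-f(\cS)-f(\cS')$. Multiplying out shows that
\begin{equation}
B^l:=2D^l(\cR)-D^l(\cS)-D^l(\cS')=-A^l\,D^l(\cS)^{-1}A^l,
\end{equation}
so $\|B^l\|\le(3\pi l/K)^2$ by Eq.~\ref{eq:matrix}. Eq.~\ref{eq:cs} holds
for arbitrary matrices in place of $A^l$. Applying it to $B^l$ and using
$l^4(2l+1)^2\le\frac47\big((l+1)^7-l^7\big)$, we obtain
\[
E_K(f)^2\le\frac{81\pi^2C^2}{8K^4}\sum_{l=0}^{L-1}l^4(2l+1)^2
\le\frac{81\pi^2}{14}\,\frac{C^2L^7}{K^4}
\le 64\,\frac{C^2L^7}{K^4}.\qedhere
\]
\end{proof}

\begin{theorem}
For $K=L\ge2$, there is a nonzero $f$ as in Eq.~\ref{eq:f} with
$E_K(f)\ge CL^{5/2}/(42K)$.
\end{theorem}

\begin{proof}
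Put $\cR_0=\cR_z(\pi/K)\cR_y(\pi/2)$ and take the Dirichlet kernel
\begin{equation}
f(\cR)=\sum_{l=0}^{L-1}(2l+1)\operatorname{tr}D^l(\cR_0^{-1}\cR).
\end{equation}
Its coefficients are $(2l+1)D^l_{m_1m_2}(\cR_0)$. With
$N=\sum_{l<L}(2l+1)^2=(4L^3-L)/3$, we have $f(\cR_0)=N$ and
$C=\sqrt{8\pi^2N}\le10.5\,L^{3/2}$.

Let $\cS\in G_K$ have Euler angles $\alpha,\beta,\gamma$, and let $e_z$ be
the unit vector along the $z$ axis. Then
\[
\langle\cR_0e_z,\cS e_z\rangle=\sin\beta\,\cos(\alpha-\pi/K)\le\cos(\pi/K).
\]
So $\cR_0^{-1}\cS$ moves $e_z$ through at least $\pi/K$, and its rotation
angle $t$ lies in $[\pi/K,\pi]$. Summing the eigenvalues gives
\[
\operatorname{tr}D^l(\cR_0^{-1}\cS)
=\frac{\sin\big((l+\frac12)t\big)}{\sin(t/2)}\le\frac{\pi}{t}\le K.
\]
Hence $f\le KL^2=L^3$ on $G_K$, and
\[
E_K(f)\ge N-L^3=\frac{L^3-L}{3}\ge\frac{L^3}{4}
\ge\frac{CL^{5/2}}{42K}.\qedhere
\]
\end{proof}

\end{document}
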